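# Learning to Report near the Break-Even Audit Budget with Private Logit Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When a team is paid for completed tasks, an agent that reports an unsafe task lowers everyone's reward. If the tasks have total benefit $B$, fines for silence whose expected total exceeds $B$ can make universal reporting optimal. Casheekar and Tangirala showed that learning can need much more. When the $k$ witnesses of each task share a policy and act independently, gradient ascent stays silent until the total reaches $kB$. They remove the factor $k$ by separating the policies or correlating the actions.

We remove it with neither change. The trainer adds to each agent's logit an independent random offset toward silence, which the auditor sees and the policy does not. We give an explicit offset law and audit rule with expected total $(1+\epsilon)B$, for fines of at least $2(1+\epsilon)$ times the benefit an agent witnesses. In one unsafe context, the expected reward then becomes concave after a change of variables.

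The same audits work for every grouping of agents into shared logits. With suitably scaled steps, exact gradient ascent brings unsafe completion below $\delta$ in $O(\epsilon^{-1}(q^{-1}+\delta^{-1}))$ updates, where $q$ bounds the initial reporting probabilities from below. Sampled policy gradients need polynomially many episodes.

With uncapped fines and offsets confined to a range $\Delta$, the least total for a fully shared policy is $(1+\Theta(ke^{-\Delta}))B$ on every witness graph. Trainable offsets are no substitute for noise: with comparable loads and fines, and a total below $kB$ by a fixed fraction, gradient flow from near silence stays silent for a time exponential in the number of agents. With two-sided offsets, the guarantee for exact gradients extends, without the rate, to monotone supermodular team games with binary actions.

## 1 Introduction

Developers now put hundreds of AI agents to work on one project [11], and those agents can see misconduct that no monitor is watching. In one collective of theorem-proving agents, some complained about fraudulent proofs through a channel that nobody read during the run [16]. Cooperative reinforcement learning often trains such teams with one policy and one reward [6, 25]. If that reward pays for completed work, it also pays the agents to keep quiet about unsafe work.

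Casheekar and Tangirala [4] ask which audits will teach such a team to report once it has learned silence. In their game, any of a task's $k$ witnesses can stop it, and an auditor fines silent agents at random. Reporting beats silence once the expected fines, the *total deterrence*, exceed the total task benefit $B$. We call $B$ the *break-even* level. A fully shared policy with independent draws, however, has a local maximum at silence until the total deterrence reaches $kB$.

Their two remedies each give something up. The first places co-witnesses in separate networks and audits the groups in an order designed from the witness graph. The groups then learn in turn, and only 9 of the 48 PPO runs with this design met their recovery criterion. The second makes all agents act on one random draw, so the team can only report as a unit. They also test a shared network with a trainable offset for each agent, for which they give no audit condition.

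We ask whether one policy with independent draws can learn to report near the break-even level. It can, if the trainer perturbs the logits and tells the auditor how. Suppose each agent is pushed toward silence by a private random amount. The rare reports of a nearly silent team then come from the agents that were pushed least. An auditor who concentrates on those agents buys much more deterrence at the margin for the same budget, without seeing any action in advance. The difficulty is to make this work at every silence probability at once.

1. We give an offset law and *matched audits* under which the expected fine of each single agent is exactly proportional to the probability that $k$ agents with its logit all stay silent. With total deterrence $(1+\epsilon)B$ and sufficiently large fines, the expected reward is concave in suitable coordinates (Theorem 1).
2. These audits do not depend on the grouping. In one unsafe context, exact gradient and natural-gradient ascent recover from every start. With steps scaled to each group's share of the benefit, the time does not depend on the number of agents, the witness graph or $k$ (Theorem 2). Sampled gradients recover after polynomially many episodes (Theorem 4).
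3. We determine how much noise a fully shared policy needs. With uncapped fines and offsets in $[0,\Delta]$, the excess over break-even is $\Theta(ke^{-\Delta})B$ (Theorem 5). In the architecture with trainable offsets, matched audits replace an exponential delay by a polynomial one (Proposition 6).
4. In a monotone team game with binary actions, two-sided offsets and audits proportional to Shapley values lead a fully shared policy to reporting. They work for every grouping if the game is supermodular (Theorem 7).

Appendix A contains the proofs. We report no experiments.

## 2 The reporting game

We use the game of [4] in one unsafe context. There are $n$ agents. Task $e$ has benefit $b_e>0$ and a set $W_e$ of exactly $k\ge2$ witnesses, and every agent witnesses some task. Agent $i$ stays silent ($s_i=1$) or reports ($s_i=0$). It pays a fine $F_i$ if it is silent and audited ($A_i=1$). The team reward is

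$$R=\sum_e b_e\prod_{i\in W_e}s_i-\sum_i F_iA_is_i .$$

We set the base costs of [4] to zero. Agent $i$ has *load* $L_i=\sum_{e:\,i\in W_e}b_e$ and *share* $\ell_i=L_i/k$. The shares sum to $B=\sum_e b_e$.

We add one step to each episode. The trainer first draws *offsets* $\xi=(\xi_i)$. Agent $i$, whose logit is $\theta_i$, is then silent with probability $\sigma(\theta_i+\xi_i)$, where $\sigma$ is the sigmoid. It is audited with probability $a_i(\xi)$. Given the offsets, all actions and audits are independent, and the logits do not depend on the offsets.

The agent's *deterrence* is $d_i(\xi)=F_ia_i(\xi)$, and the total deterrence is $D=\sum_i\mathbb E\,d_i(\xi)$. When all agents have the same audit price per unit of fine, the expected audit budget is proportional to $D$. The expected reward is

$$J(\theta)=\mathbb E\Big[\sum_e b_e\prod_{i\in W_e}\sigma(\theta_i+\xi_i)-\sum_i d_i(\xi)\,\sigma(\theta_i+\xi_i)\Big].\tag{1}$$

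Zero offsets give the model of [4].

A *grouping* partitions the agents, and the members of group $g$ share a logit $\theta_g$. We write $\ell_g=\sum_{i\in g}\ell_i$ and $\partial_gJ=\sum_{i\in g}\partial J/\partial\theta_i$. The team *recovers* if every logit tends to $-\infty$.

Whatever the offsets, $J$ tends to $B-D$ at universal silence and to $0$ at universal reporting. If $D<B$, no learner whose reward never falls can recover from a start close to silence.

## 3 When private noise leads to reporting

### 3.1 A fine for silence that tracks completion

Let the offsets be independent and identically distributed, and put $P(\theta)=\mathbb E\,\sigma(\theta+\xi_i)$. Under a fully shared policy, a task completes with probability $P^k$. If the audits ignore the offsets, then $J=BP^k-DP$, which is the objective of [4] in a new coordinate. Noise alone therefore does not help.

The obstruction arises because the benefit grows as $P^k$ while the fines grow as $P$. We look for an audit weight $h\ge0$ with

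$$\mathbb E\big[h(\xi_i)\,\sigma(\theta+\xi_i)\big]=P(\theta)^k\quad\text{for every }\theta.\tag{2}$$

Equation (2) asks that both $P$ and $P^k$ be mixtures of shifted sigmoids. For $\xi>0$ and $0<s\le1$, put $\phi=\arccos e^{-\xi/2}$ and define

$$G(\theta)=\frac{2}{1+\sqrt{1+e^{-\theta}}},\qquad \mu_s(\xi)=\frac1\pi(2\cos\phi)^s\sin(s\phi).$$

Appendix A.1 shows that $\mu_s$ is a probability density on $(0,\infty)$ and that

$$\int_0^\infty\sigma(\theta+\xi)\,\mu_s(\xi)\,d\xi=G(\theta)^s.\tag{3}$$

Fix $0<\epsilon\le1$. *Matched audits* draw the offsets independently from $\mu_{1/k}$ and set

$$d_i(\xi)=(1+\epsilon)\,\ell_i\,h(\xi_i),\qquad h=\frac{\mu_1}{\mu_{1/k}}=(2\cos\phi)^{1-1/k}\frac{\sin\phi}{\sin(\phi/k)}.$$

Then $P=G^{1/k}$, and (2) holds. From now on we assume $F_i\ge2(1+\epsilon)L_i$ whenever we use matched audits.

**Theorem 1 (Matched audits).** *Matched audits respect $a_i\le1$ and have total deterrence $(1+\epsilon)B$. For arbitrary agent logits, with $y_i=G(\theta_i)$,*

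$$J=\sum_e b_e\Big[\prod_{i\in W_e}y_i^{1/k}-\frac{1+\epsilon}{k}\sum_{i\in W_e}y_i\Big].\tag{4}$$

*This function is concave in $y$, and universal reporting is its only local maximum on $[0,1]^n$. For a fully shared policy, $J=-\epsilon B\,G(\theta)$, and $G(\theta)$ is the probability that any given task completes.*

A fully shared policy therefore has the expected reward it would have if every completed unsafe task were detected and fined $1+\epsilon$ times its benefit. Yet each audit examines one agent, and the actions remain independent.

The auditor needs only $k$ and the loads. For a fully shared policy, $k$ and $B$ are enough, because the deterrence can be divided among the agents in any way that their fines allow.

### 3.2 Recovery under every grouping

Differentiating (4) shows that if every logit is at most $m$, then

$$\frac{\partial J}{\partial\theta_i}\le\ell_i\,G'(\theta_i)\left[\left(\frac{G(m)}{G(\theta_i)}\right)^{1-1/k}-1-\epsilon\right].\tag{5}$$

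The bracket equals $-\epsilon$ for an agent with the largest logit. The most silent group therefore always moves toward reporting. No group has to wait for another, as it may under the removal order of [4].

We consider two exact updates, with constant step sizes $\eta_g\in[\eta,1]$ for some $\eta>0$:

$$\theta_g\leftarrow\theta_g+\eta_g\frac{\partial_gJ}{\ell_g},\qquad\qquad \theta_g\leftarrow\theta_g+\eta_g\frac{\partial_gJ}{k\ell_gP'(\theta_g)}.\tag{6}$$

The first is gradient ascent. The second is natural-gradient ascent [9] up to a constant scaling, because the Fisher information of the group's actions, averaged over the offsets, is $|g|P'(\theta_g)$.

Throughout, $q\in(0,1/2]$ is a lower bound on the initial reporting probabilities $1-\sigma(\theta_i)$. We fix a target $\delta\in(0,1/2]$ and write $\omega=\min\{q,\delta\}$. A policy is *$\delta$-safe* if $G(\theta_i)\le\delta$ for every agent. Each task then completes with probability at most $\delta$. If the offsets are switched off after training, each agent reports with probability at least $1-\delta^2$.

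**Theorem 2 (Recovery under exact updates).** *Under matched audits, both updates in (6) recover from every start, for every grouping. The policy is $\delta$-safe after any number of updates that is at least*

$$\frac{11}{\epsilon\eta}\Big(\frac1q+\frac1\delta\Big)\ \text{ for gradient ascent},\qquad \frac1{\epsilon\eta}\Big(\log\frac1q+\frac4\delta\Big)\ \text{ for natural-gradient ascent}.$$

The proof uses the objective only through (5), and further costs of silence only lower the left side of (5). The theorem therefore also holds with base costs or with overestimated loads.

Part of the guarantee carries over to nonlinear networks.

**Corollary 3 (Networks).** *Use matched audits.*

*(a) Suppose each group's logit is the output of its own twice continuously differentiable network with a trainable output bias. Then gradient flow on the weights recovers from every start. It is $\delta$-safe from time $8(1/q+1/\delta)/(\epsilon\min_g\ell_g)$ onward.*

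*(b) For any architecture, including one network with agent-specific inputs, no sequence of policies with nondecreasing expected reward converges to universal silence.*

### 3.3 Sampled updates

The margin in (5) also absorbs sampling noise. Consider REINFORCE [23] with one episode per update,

$$\theta_g\leftarrow\theta_g+\frac{\eta}{\ell_g}\,R\sum_{i\in g}\big(s_i-\sigma(\theta_g+\xi_i)\big).\tag{7}$$

Each increment has size at most $\eta M$, where $M=(B+\sum_iF_i)\max_g|g|/\ell_g\ge1$.

**Theorem 4 (Recovery under sampled updates).** *Use matched audits, any grouping and a step size $\eta\le\epsilon/(8M)$. For every $t\ge120\log(2/\omega)/(\eta\epsilon\omega)$, the policy after $t$ episodes is $\delta$-safe except with probability at most*

$$n(t+1)\exp\Big(-\frac{\epsilon^2\omega}{80\,\eta M^2}\Big).$$

Choosing $\eta$ a logarithmic factor below $\epsilon^2\omega/M^2$ gives success with high probability after $\tilde O(M^2/(\epsilon^3\omega^2))$ episodes.

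## 4 How much noise is needed

### 4.1 The cost of bounded offsets

The offsets of Section 3 are unbounded. Now confine them to $[0,\Delta]$ and let the policy be fully shared. We allow any joint law for the offsets, including correlated offsets and *frozen* ones that are the same in every episode. Each audit probability may depend on all the offsets, and the fines are uncapped.

Gradient flow recovers from every start exactly when $J'(\theta)<0$ for all $\theta$. Let $C(\Delta)$ be the infimum of $D/B$ over the schemes with this property.

**Theorem 5 (Offset range and audit cost).** *For every witness graph with $k$ witnesses per task and every $\Delta\ge0$,*

$$\max\big\{ke^{-\Delta},\;1+0.03\,ke^{-\Delta}\big\}\le C(\Delta)\le1+(k-1)e^{-\Delta}.$$

*Independent, identically distributed offsets suffice for the upper bound. When $k=2$, frozen offsets with a fixed allocation of audits also suffice.*

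At $\Delta=0$ both sides equal $k$, the factor found in [4]. For $\epsilon\le1$, a total deterrence of $(1+\epsilon)B$ requires a range of $\log(k/\epsilon)-O(1)$, and a range of $\log(k/\epsilon)$ is enough. Correlating the offsets can reduce the excess cost by at most a constant factor.

### 4.2 Trainable offsets

One might hope that a shared network can learn suitable offsets by itself. Following an architecture tested in [4], let $\theta_i=z+o_i$, and train $z$ and all the $o_i$ by gradient flow from $o=0$ and $z=z_0$. Near silence, the shared logit collects the gradients of all $n$ agents. It rises, and shrinks every gradient, long before the individual offsets can separate.

**Proposition 6 (Trainable offsets).**

*(a) Use no random offsets. Suppose $D\le(1-\gamma)kB$ with $0<\gamma<1$, every $L_i$ and $d_i$ is at most $\Lambda kB/n$, and $e^{z_0}\ge10(k+1)/\gamma$. Then every logit stays at or above $z_0-\gamma/8$ until at least time*

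$$\frac{\gamma n}{32\Lambda kB}\exp\Big(z_0+\frac{\gamma^2n}{64\Lambda}\Big).$$

*(b) Under matched audits, the same architecture recovers. It reaches a $\delta$-safe policy by time $18\log(2/\omega)/(\epsilon\omega\,n\min_i\ell_i)$.*

Part (a) holds however the audits are allocated within the stated bounds. It remains true when $z$ is the output of any twice continuously differentiable network with a trainable bias.

## 5 Other team games

The construction does not depend on a single report stopping a task. Replace the completed benefit by $f(s)=\sum_ef_e(s)$. Each $f_e$ is nondecreasing on $\{0,1\}^n$, vanishes at $0$ and depends on at most $k\ge2$ agents. This covers tasks of different widths and tasks that stop only after several reports. With $k=n$, it covers every nondecreasing $f$ with $f(0)=0$.

Assume that every agent affects $f$. Let $\bar L_i$ be the sum over $e$ of agent $i$'s largest marginal contribution to $f_e$. Recall that $f$ is *supermodular* if each agent's marginal contribution is nondecreasing in the other agents' actions.

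**Theorem 7 (Shapley audits).** *There is a law for independent offsets on $\mathbb R$, depending only on $k$, with the following property. For every such $f$ and every $\epsilon>0$, there are deterrences $0\le d_i(\xi_i)\le2(1+\epsilon)\bar L_i$ whose means are $1+\epsilon$ times the agents' Shapley values in $f$, and such that:*

*(a) A fully shared policy has expected reward $-\epsilon\,\mathbb Ef(s)$, which is strictly decreasing in its logit.*

*(b) If $f$ is supermodular, exact gradient ascent with sufficiently small constant step sizes recovers from every start under every grouping.*

The Shapley values sum to $f(\mathbf 1)$, so the total deterrence is again $1+\epsilon$ times the break-even level. Unlike the offsets of Section 3, these take both signs.

## 6 Related work

The game, the factor $k$ and the common draw are due to Casheekar and Tangirala [4]. They also observe, for one task with two witnesses, that fining completion removes the obstruction. Theorem 1 obtains the same expected reward from fines on individual silence.

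Their elimination certificate resembles divide-and-conquer contracts, which make an outcome dominance solvable by paying agents in order [5, 21, 24]. Such orders can be slow to learn. Dual averaging can take exponentially many steps to carry out iterated dominance [26], and follow the regularized leader can take exponential time in potential games [1]. Matched audits use no order.

Two ideas come from global games [3, 13]. One is that private noise can select an equilibrium. The other is that the relevant payment is an agent's marginal payoff under a uniform belief about how many others act, which is the payment in Theorem 7. Private random contracts [7] and private signals [14] have also been designed to implement a chosen outcome. In that work, agents observe their signals or contracts and best respond to each one. Here an agent has one logit and does not observe its offset. The offsets are independent across agents, and the conclusions concern gradient learning with shared parameters.

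The local maximum of a shared policy is related to those of games with imperfect recall [17, 22]. Noise in a policy's parameters is a standard aid to exploration [18], and behavioral diversity can be imposed on a shared network [2]. Our offsets change the expected reward itself, through their correlation with the audits.

The analytic tools are classical. Mixtures of shifted sigmoids are Stieltjes functions of $e^{-\theta}$, and Lemma 8 is the Stieltjes inversion formula [20]. The offset law in Theorem 7 is the logarithm of Lamperti's law [10], and the formula for the Shapley value is Owen's [15]. The frozen offsets in Theorem 5 adapt Stieltjes's electrostatic description of the zeros of orthogonal polynomials [19] to a weighted graph. The comparison argument behind Theorems 2 and 7 is the usual one for supermodular games [12].

## 7 Discussion

Sharing a policy and drawing actions independently do not by themselves force the factor $k$. A trainer who can perturb logits can bring the audit cost arbitrarily close to break-even with one rule for all groupings. The offsets of Section 3 never cause a report, so they can be applied in every context without knowing which are unsafe. At given logits, they can only raise the completion of legitimate tasks.

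The guarantees have limits. They concern one unsafe context, and they do not control interference between contexts that share a network. They do not address the second obstruction that [4] finds in legitimate contexts. They cover the updates stated above and not PPO or Adam. For general networks with agent-specific inputs, we show that universal silence is no longer a trap, but we do not prove recovery. The auditor must still be able to verify wrongful silence, and the policy must not see its offset. We leave open the exact value of $C(\Delta)$ and whether frozen offsets attain the upper bound of Theorem 5 when $k\ge3$.

## Appendix A Proofs

### A.1 Mixtures of sigmoids

Every construction below writes a function of $u=e^{-\theta}$ as a mixture of the functions $\sigma(\theta+\xi)=1/(1+e^{-\xi}u)$.

**Lemma 8.** *Let $\Gamma$ be bounded and holomorphic on $\mathbb C\setminus(-\infty,0]$ and real on $(0,\infty)$. Suppose it extends continuously to $0$ and to each side of the cut, and that $\Gamma(u)=O(|u|^{-c})$ at infinity for some $c>0$. Put $\mu(\xi)=-\frac1\pi\operatorname{Im}\Gamma(-e^\xi+\mathrm i0)$. Then*

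$$\Gamma(e^{-\theta})=\int_{\mathbb R}\sigma(\theta+\xi)\,\mu(\xi)\,d\xi .$$

*If $\mu\ge0$, its total mass is $\Gamma(0)$.*

*Proof.* Apply Cauchy's formula on a keyhole contour around the cut. The large circle contributes nothing in the limit by the decay of $\Gamma$, and the small circle contributes nothing by boundedness. The values on the two sides of the cut are complex conjugates. Hence, for $u>0$,

$$\Gamma(u)=\frac1\pi\int_0^\infty\frac{-\operatorname{Im}\Gamma(-x+\mathrm i0)}{x+u}\,dx .$$

Substitute $x=e^\xi$. The mass follows by monotone convergence as $\theta\to\infty$. ∎

*Proof of (3) and Theorem 1.* Take $\Gamma(u)=\big(2/(1+\sqrt{1+u})\big)^s$ with principal branches. This function meets the hypotheses of Lemma 8 and is real on $[-1,0]$. For $u=-e^\xi+\mathrm i0$ with $\xi>0$,

$$1+\sqrt{1+u}=1+\mathrm i\tan\phi=e^{\mathrm i\phi}/\cos\phi .$$

So the lemma's density is $\mu_s$. It is positive on $(0,\infty)$ and has mass $\Gamma(0)=1$, which proves (3).

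Since $\sin\phi\le k\sin(\phi/k)$, we have $h\le2k$. Thus $d_i\le2(1+\epsilon)L_i\le F_i$. Also $\mathbb E\,h(\xi_i)=\int\mu_1=1$, so $D=(1+\epsilon)B$.

By (3) with $s=1/k$, agent $i$ is silent with probability $y_i^{1/k}$, independently of the other agents. By (3) with $s=1$, its expected fine is $(1+\epsilon)\ell_iy_i$. Substituting into (1) gives (4).

The geometric mean is concave, so $J$ is concave in $y$. The geometric mean is at most the arithmetic mean, so $J\le-\epsilon\sum_i\ell_iy_i$. Hence $y=0$ is the unique maximum, and by concavity it is the only local maximum. Setting all $y_i$ equal gives the last claim. ∎

### A.2 Exact updates

We first collect estimates for $G$. With $r=\sqrt{1+e^{-\theta}}$ we have $G=2/(1+r)$ and $\sigma=r^{-2}$. Direct calculation gives

$$G'=\frac{G(1-G)}{2-G},\qquad\frac1{G'}=\frac2G+\frac1{1-G},\qquad\sigma\le G^2,\qquad1-G\ge\frac{1-\sigma}4 .$$

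In particular $(\log G)'\le1/2$. Both $P=G^{1/k}$ and $G$ are mixtures of sigmoids, and $|\sigma''|\le\sigma'\le1/4$. Therefore

$$|P''|\le P'\le\frac1{2k},\qquad|G''|\le G'\le\frac14 .\tag{8}$$

Define $\theta_+$ by $1-\sigma(\theta_+)=q$ and $\theta_-$ by $G(\theta_-)=\delta$. All initial logits are at most $\theta_+$, and a policy is $\delta$-safe when all its logits are at most $\theta_-$. We have

$$0\le\theta_+\le\log(1/q),\qquad0<-\theta_-\le2\log(2/\delta).$$

On $[\theta_-,\theta_+]$ we have $G\ge\delta$ and $1-G\ge q/4$, so

$$G'\ge\omega/6\quad\text{on }[\theta_-,\theta_+].\tag{9}$$

Changing variables to $y=G(m)$ gives

$$\int_{\theta_-}^{\theta_+}\frac{dm}{G'(m)}\le\int_\delta^{1-q/4}\Big(\frac8{y^2}+\frac2{(1-y)^2}\Big)dy\le\frac8\delta+\frac8q .\tag{10}$$

From $1/G(m)\le1+e^{-m/2}/2$ and $2\log x\le x$, we also get

$$\int_{\theta_-}^{\theta_+}\frac{dm}{G(m)}\le\log\frac1q+\frac4\delta .\tag{11}$$

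Finally, $G'=kP^{k-1}P'$, so (4) gives

$$\frac{\partial J}{\partial\theta_i}=P'(\theta_i)\sum_{e:\,i\in W_e}b_e\Big[\prod_{j\in W_e\setminus\{i\}}P(\theta_j)-(1+\epsilon)P(\theta_i)^{k-1}\Big].\tag{12}$$

Bounding each $P(\theta_j)$ by $P(m)$ proves (5).

*Proof of Theorem 2.* Suppose all logits are at most $m$. By (5), a gradient step takes $\theta_g=x$ to at most

$$\Phi(x)=x+\eta_g\big[kP'(x)P(m)^{k-1}-(1+\epsilon)G'(x)\big].$$

By (8), $\Phi'\ge1-\eta_g(\tfrac12+\tfrac24)\ge0$. The new logit is therefore at most $\Phi(m)\le m-\epsilon\eta G'(m)$. By induction, after $t$ steps all logits are at most $m_t$, where

$$m_0=\theta_+,\qquad m_{t+1}=m_t-\epsilon\eta\,G'(m_t).$$

Each step of this sequence has length at most $1/4$, and $|(\log G')'|\le1$. So the integral of $1/G'$ over $[m_{t+1},m_t]$ is at least $e^{-1/4}\epsilon\eta$. By (10) and $8e^{1/4}<11$, we have $m_t\le\theta_-$ from the stated time onward.

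A natural-gradient step takes $x$ to at most

$$x+\eta_g\big[P(m)^{k-1}-(1+\epsilon)P(x)^{k-1}\big].$$

By (8), the derivative of this expression in $x$ is at least $1-(k-1)/k>0$. Its value at $x=m$ is at most $m-\epsilon\eta G(m)$, because $P^{k-1}\ge G$. So the logits stay at or below the sequence $m_{t+1}=m_t-\epsilon\eta G(m_t)$ started at $\theta_+$.

Since $G$ is increasing, the integral of $1/G$ over each step of this sequence is at least $\epsilon\eta$. Now apply (11). In both cases $\delta$ is arbitrary, so the team recovers. ∎

*Proof of Corollary 3.* (a) The reward is bounded, so the squared speed of the flow is integrable and the flow exists for all time. By the chain rule, $\dot\theta_g=\|\nabla\theta_g\|^2\,\partial_gJ$. The output bias ensures $\|\nabla\theta_g\|\ge1$.

The largest logit $m(t)$ is locally Lipschitz. By (5), it satisfies $\dot m\le-\epsilon(\min_g\ell_g)\,G'(m)$ almost everywhere. Integrate and apply (10).

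(b) By (12), the derivative of $J$ with respect to each silence probability $P(\theta_i)$ is negative near universal silence. Every policy close enough to silence therefore has reward strictly above $B-D$. A sequence converging to silence has rewards converging to $B-D$, so they cannot be nondecreasing. ∎

### A.3 Sampled updates

*Proof of Theorem 4.* Given the offsets, the sum in (7) is the score of the sampled actions, and the audit probabilities do not depend on $\theta$. The increment of $\theta_g$ therefore has conditional mean $\eta\,\partial_gJ/\ell_g$.

Put $v=\eta\epsilon\omega/40$ and define

$$m_t=\max\{\theta_++\epsilon/2-vt,\ \theta_-\},\qquad X_{g,t}=\theta_{g,t}-m_t .$$

Since $\theta_++\epsilon/2-\theta_-\le3\log(2/\omega)$, we have $m_t=\theta_-$ for every $t$ in the stated range. Let $\tau$ be the first time at which some $X_{g,t}$ is positive. It suffices to bound $\Pr(\tau\le t)$.

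Set $\nu=2v/(\eta M)^2$. Fix $t<\tau$ and a group $g$. There are two cases.

*Case 1: $X_{g,t}\ge-\epsilon/2$.* Because $(\log G)'\le1/2$, the bracket in (5) with $m=m_t$ is at most $e^{\epsilon/4}-1-\epsilon\le-\epsilon/2$. The logit lies within $1/2$ of $[\theta_-,\theta_+]$, so (8) and (9) give $G'(\theta_{g,t})\ge e^{-1/2}\omega/6\ge\omega/10$.

The logit thus has drift at most $-2v$, and $X_g$ has drift at most $-v$. The increment of $X_g$ lies in an interval of length $2\eta M$. Hoeffding's lemma [8] says that a centered variable $Y$ confined to an interval of length $l$ has $\mathbb Ee^{\nu Y}\le e^{\nu^2l^2/8}$. Conditionally on the past,

$$\mathbb E\,e^{\nu X_{g,t+1}}\le e^{\nu X_{g,t}}\,e^{-\nu v+\nu^2\eta^2M^2/2}=e^{\nu X_{g,t}}.$$

*Case 2: $X_{g,t}<-\epsilon/2$.* The increment of $X_g$ is at most $\eta M+v\le2\eta M\le\epsilon/4$. Hence $e^{\nu X_{g,t+1}}\le e^{-\nu\epsilon/4}$.

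Let $Z_t=\sum_ge^{\nu X_{g,t}}$. Before $\tau$, the two cases show that $Z_t$ grows in conditional expectation by at most $ne^{-\nu\epsilon/4}$ per step. Also $Z_0\le ne^{-\nu\epsilon/2}$ and $Z_\tau\ge1$. Therefore

$$\Pr(\tau\le t)\le\mathbb E\,Z_{\min(t,\tau)}\le n(t+1)e^{-\nu\epsilon/4}.$$

Finally, $\nu\epsilon/4=\epsilon^2\omega/(80\eta M^2)$. ∎

### A.4 Bounded offsets

*Proof of Theorem 5.* Write $u=e^{-\theta}$, $\lambda_0=e^{-\Delta}$ and $\lambda_i=e^{-\xi_i}\in[\lambda_0,1]$. Then $J=U(u)-H(u)$, where

$$U(u)=\mathbb E\sum_eb_e\prod_{i\in W_e}\frac1{1+\lambda_iu},\qquad H(u)=\mathbb E\sum_i\frac{d_i}{1+\lambda_iu}.$$

*Lower bound.* Suppose $J'(\theta)<0$ everywhere. Then $H-U$ decreases in $u$, from $D-B$ at $u=0$ to $0$ at infinity. In particular $D\ge B$ and $0\le H-U\le D-B$.

Put $a=k\lambda_0$. Comparing derivatives at $u=0$ gives

$$D\ge\mathbb E\sum_id_i\lambda_i\ge\mathbb E\sum_eb_e\sum_{i\in W_e}\lambda_i\ge aB .$$

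This is the first lower bound.

Now take $u=2/a$, so that $\lambda_iu\ge2/k$. For every agent,

$$\frac14\le\frac{1+\lambda_iu}{1+4\lambda_iu}\le\frac{k+2}{k+8}.$$

For $k\ge2$ we have $\big(\frac{k+8}{k+2}\big)^k\ge(1+3/k)^k\ge6.25$. It follows that $H(4u)\ge H(u)/4$ and $U(4u)\le0.16\,U(u)\le0.16\,H(u)$. Hence

$$D-B\ge H(4u)-U(4u)\ge0.09\,H(u)\ge\frac{0.09\,D}{1+u}=\frac{0.09\,Da}{a+2}.$$

The bounds $D\ge aB$ and $D\ge B$ give $3D\ge(a+2)B$. So $D-B\ge0.03\,aB$.

*Upper bound.* Let $\lambda_i=\lambda_0+(1-\lambda_0)Y_i$, where the $Y_i$ are independent with law $\mathrm{Beta}(1/k,1-1/k)$. For $x,x'>0$, the beta integral gives

$$\mathbb E\,\frac1{Y_ix+(1-Y_i)x'}=x^{-1/k}\,x'^{\,-(1-1/k)} .$$

Taking $x=1+u$ and $x'=1+\lambda_0u$, we obtain

$$U(u)=\frac{B}{(1+u)(1+\lambda_0u)^{k-1}}.\tag{13}$$

Since $\sigma'(\theta)=u/(1+u)^2$ and $(1+\lambda_0u)^k\ge1+k\lambda_0u$,

$$\frac{dU}{d\theta}=B\sigma'(\theta)\,\frac{1+(k-1)\lambda_0+k\lambda_0u}{(1+\lambda_0u)^k}\le\big(1+(k-1)\lambda_0\big)B\,\sigma'(\theta).\tag{14}$$

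For any $c>0$, the event $\xi_i\le c$ has positive probability. Audit each agent only on that event. There $\sigma'(\theta+\xi_i)\ge e^{-c}\sigma'(\theta)$, so $dH/d\theta\ge e^{-c}D\sigma'(\theta)$. Every $D>e^c(1+(k-1)\lambda_0)B$ therefore gives $J'<0$. Let $c\to0$.

*Frozen offsets for $k=2$.* The case $\Delta=0$ is immediate, so let $\lambda_0<1$. Choose $(\lambda_i)\in[\lambda_0,1]^n$ to maximize

$$\Psi=\sum_{e:\,W_e=\{i,j\}}b_e\log|\lambda_i-\lambda_j| .$$

At a maximum, co-witnesses have distinct values. The partial derivative

$$\psi_i=\sum_{e:\,W_e=\{i,j\}}\frac{b_e}{\lambda_i-\lambda_j}$$

vanishes unless $\lambda_i\in\{\lambda_0,1\}$. Summing over tasks gives $\sum_i\psi_i=0$ and $\sum_i\lambda_i\psi_i=B$. So the $\psi_i$ sum to $B/(1-\lambda_0)$ over the agents with $\lambda_i=1$, and to its negative over those with $\lambda_i=\lambda_0$.

Partial fractions now give

$$U(u)=\sum_i\frac{\lambda_i\psi_i}{1+\lambda_iu}=\frac{B}{1-\lambda_0}\Big(\frac1{1+u}-\frac{\lambda_0}{1+\lambda_0u}\Big)=\frac B{(1+u)(1+\lambda_0u)} .$$

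This is (13) for $k=2$. Place all the deterrence on agents with $\lambda_i=1$. By (14), every $D>(1+\lambda_0)B$ gives $J'<0$. ∎

### A.5 Trainable offsets

*Proof of Proposition 6.* Write $g_i=\partial J/\partial\theta_i$. The flow is $\dot o_i=g_i$ and $\dot z=\sum_ig_i$.

(a) Put $\rho=\gamma/8$ and $p_i=\sigma(\theta_i)$. Then

$$g_i=e^{-\theta_i}p_i^2\Big(\sum_{e:\,i\in W_e}b_e\prod_{j\in W_e\setminus\{i\}}p_j-d_i\Big).$$

Suppose $z\ge z_0$ and every $|o_i|\le\rho$. The condition on $z_0$ gives $1-p_i\le\rho/(k+1)$, so $\min_ip_i^{k+1}\ge1-\rho$. Since $\sum_iL_i=kB$,

$$\sum_ig_i\ge e^{-z}kB\big[e^{-\rho}(1-\rho)-e^\rho(1-\gamma)\big]\ge\frac\gamma2e^{-z}kB,\qquad|g_i|\le2e^{-z}\frac{\Lambda kB}n .$$

Until some $|o_i|$ reaches $\rho$, the shared logit therefore increases, and $|\dot o_i|\le4\Lambda\dot z/(\gamma n)$.

By the time some $|o_i|$ first reaches $\rho/2$, we have $z\ge z_0+\gamma^2n/(64\Lambda)$. From then on, the bound on $|g_i|$ shows that covering the remaining distance $\rho/2$ takes at least the stated time. Throughout this period, $\theta_i\ge z_0-\rho$.

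If $z$ is the output of a network with a trainable bias, then $\dot z=\|\nabla z\|^2\sum_ig_i\ge\sum_ig_i$ in this region. The argument is unchanged.

(b) The flow conserves $z-\sum_io_i$. Let $o_*=\max_io_i$ and let $m=z+o_*$ be the largest logit. Then $m\le z_0+(n+1)o_*$.

The agent with the largest offset has the largest logit. By (5), $\dot o_*\le-\epsilon(\min_i\ell_i)\,G'(m)$ almost everywhere. In particular $m\le z_0\le\theta_+$ at all times.

While $m>\theta_-$, (9) shows that the upper bound on $m$ falls at rate at least $n\epsilon(\min_i\ell_i)\,\omega/6$. Since $\theta_+-\theta_-\le3\log(2/\omega)$, the logit $m$ reaches $\theta_-$ by the stated time.

If $o_*\to-\infty$, then $m\to-\infty$. Otherwise $G'(m(t))$ is integrable. It is also Lipschitz in $t$, so it tends to zero. Since $m$ is bounded above, again $m\to-\infty$. ∎

### A.6 Other team games

*Proof of Theorem 7.* Extend $f$ multilinearly to $[0,1]^n$, and define the polynomials

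$$Q_i(x)=\int_0^x\partial_if(t\mathbf 1)\,dt .$$

By Owen's formula [15], $Q_i(1)$ is the Shapley value of agent $i$. By the chain rule, $\sum_iQ_i(x)=f(x\mathbf 1)$.

Each $\partial_if_e(x\mathbf 1)$ is an expected marginal contribution when at most $k-1$ other agents are silent independently with probability $x$. Hence

$$Q_i'(x)=\sum_{j=0}^{k-1}c_{ij}\binom{k-1}jx^j(1-x)^{k-1-j},\qquad0\le c_{ij}\le\bar L_i .\tag{15}$$

Some $c_{ij}$ is positive, because agent $i$ affects $f$.

*The offset law and the audits.* Put $\beta=1/(2k)$ and $\Gamma(u)=1/(1+u^\beta)$. Lemma 8 applies to $\Gamma$ and to each $Q_i\circ\Gamma$. Call the resulting densities $\mu$ and $\mu^{(i)}$.

Along the arc $u=e^{\xi+\mathrm iy}$ with $0\le y\le\pi$, we have $d\Gamma/dy=-\mathrm i\beta\,\Gamma(1-\Gamma)$. Integrating along this arc gives

$$\mu(\xi)=\frac\beta\pi\int_0^\pi\operatorname{Re}\big[\Gamma(1-\Gamma)\big]dy,\qquad\mu^{(i)}(\xi)=\frac\beta\pi\int_0^\pi\operatorname{Re}\big[Q_i'(\Gamma)\,\Gamma(1-\Gamma)\big]dy .$$

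On the arc, $\arg\Gamma\in[-\beta y,0]$ and $\arg(1-\Gamma)\in[0,\beta y]$. Each term $\Gamma^{j+1}(1-\Gamma)^{k-j}$ arising from (15) therefore has argument in $[-\pi/2,\pi/2]$. So $\mu^{(i)}\ge0$.

The argument of $\Gamma(1-\Gamma)$ lies in $[-\pi/4,\pi/4]$. Its real part is therefore at least $|\Gamma(1-\Gamma)|/\sqrt2$, and $\mu>0$.

Moreover $|\Gamma|+|1-\Gamma|\le1/\cos(\pi/4k)$, and $\cos^{k-1}(\pi/4k)\ge1-\pi^2/128>0.9$. By (15), $|Q_i'(\Gamma)|\le\bar L_i/0.9$. It follows that $\mu^{(i)}\le2\bar L_i\,\mu$.

Draw the offsets independently from $\mu$, which has mass $\Gamma(0)=1$, and set $d_i=(1+\epsilon)\mu^{(i)}/\mu$. This deterrence has mean $(1+\epsilon)Q_i(1)$ and obeys the stated cap. By Lemma 8, agent $i$ is silent with probability $p_i=\sigma(\beta\theta_i)$, and

$$J=f(p)-(1+\epsilon)\sum_iQ_i(p_i).$$

(a) If every $p_i$ equals $x$, then $J=-\epsilon f(x\mathbf 1)$. By (15), its derivative is negative on $(0,1)$.

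(b) Supermodularity makes all mixed derivatives $\partial_g\partial_hJ$ with $g\ne h$ nonnegative. The derivatives $\partial_g^2J$ are bounded. For sufficiently small step sizes $\eta_g>0$, the update map therefore preserves the coordinatewise order.

When all logits equal $m$, put $x=\sigma(\beta m)$. Then

$$\partial_gJ=-\epsilon\beta\,x(1-x)\sum_{i\in g}Q_i'(x)<0 .$$

Let $\chi(m)$ be the minimum over groups of $-\eta_g\partial_gJ$ at this point. The function $\chi$ is positive and continuous.

By induction, all logits after $t$ steps are at most $m_t$, where $m_0$ is the largest initial logit and $m_{t+1}=m_t-\chi(m_t)$. This sequence decreases, and a finite limit would be a zero of $\chi$. Hence $m_t\to-\infty$, and the team recovers. ∎
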